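# Optimal Orderings of Hadamard Perturbations with an Application to One-Simulation Actor-Critic Algorithms

Claude

*Autonomous unpublished manuscript*

***Abstract*— One-simulation deterministic perturbation algorithms cycle through the rows of a Hadamard matrix in an unspecified order, and their iterates oscillate in proportion to the partial sums of these rows. We ask how small a good order can make these sums. For the Sylvester matrix of order $C$, the natural order gives $C/2$. We show that the optimum is $(1/2+o(1))\sqrt C$ for sums from the start of the cycle and $(1/\sqrt3+o(1))\sqrt C$ for sums over arbitrary windows, and that no sequence of orders attains both. A single order meets the Parseval bound, up to $o(\sqrt C)$, at every instant of the cycle. For a second family of Hadamard matrices, a direct construction attains $1/\sqrt3$ with a power-saving error.**

## I. Introduction

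Simultaneous perturbation methods estimate a gradient from very few simulations. The one-measurement form of Spall [2] multiplies a single performance estimate by a vector of signs and divides by a small constant. The result contains a large term that carries no gradient information and must cancel over time. Bhatnagar et al. [3] force this cancellation by taking the signs cyclically from a Hadamard matrix. Chinthalapati and Bhatnagar [1] build an actor-critic algorithm on this device and allow the rows to be visited in any fixed order. Chandramouli et al. [4] minimize the length of the cycle. The conditions on the perturbations in these works concern complete cycles. They do not control how far the iterate travels before the cancellation takes place.

Choosing the order that minimizes this distance is an instance of the Steinitz rearrangement problem, see [5]. Euclidean results, including the recent optimal bound in [6], do not help, because the Euclidean norm of a sum of distinct Hadamard rows depends only on their number. Figula and Kvaratskhelia [7] consider the $\ell_1$ norm of such sums. In the maximum norm, a standard halving argument with Spencer's theorem [8] gives $O(\sqrt C)$, but not the constant.

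The closest sharp result concerns one instant only. Schmidt [9] proves the conjectures of Patterson–Wiedemann and Dobbertin on Boolean functions. In our terms, he shows that some half of the rows of the Sylvester matrix sums to at most $(1/2+o(1))\sqrt C$ in absolute value in every nonconstant column.

Here we determine the sharp constants for the entire cycle. We obtain an order whose first $n$ rows meet the Parseval bound, up to $o(\sqrt C)$, for all $n$ simultaneously. The case $n=C/2$ is Schmidt's theorem. For arbitrary windows, the bound $\sqrt C/2$ given by a single window cannot be attained, and the correct constant is $1/\sqrt3$. The method is to prescribe the shapes of the partial sums of the columns. The optimal shapes are a telegraph signal for the first problem and a mixture of square waves for the second.

Section II sets up the problem and Section III describes the constructions. The proofs are in Section IV. Section V treats the case where only some columns are needed, as in the mortgage model of [1], and Section VI concludes.

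## II. A Prelude

### A. Hadamard Perturbations

Let $H$ be a normalized Hadamard matrix of order $C\ge2$. Its rows are indexed by $x$ and its columns by $u$, with $u=0$ the column of ones. For a set $B$ of rows, write $H(B,u)=\sum_{x\in B}H(x,u)$. An *order* is an enumeration $x_1,\dots,x_C$ of the rows. For $0\le n\le C$, put $S_n(u)=\sum_{l\le n}H(x_l,u)$, and define

$$P=\max_{u\ne0}\max_n|S_n(u)|,\qquad W=\max_{u\ne0}\max_{m,n}|S_n(u)-S_m(u)|. \tag{1}$$

We have $P\le W\le2P$. Since $S_0(u)=S_C(u)=0$ for $u\ne0$, $W$ is the largest absolute sum over any window of the periodically repeated sequence.

In [1], each free action probability is assigned a column $u\neq 0$. Before projection, its $l$th increment is $\gamma_lH(x_l,u)$. The gain $\gamma_l$ is the step-size times the critic's value estimate, divided by the perturbation size. Summation by parts gives

$$\Big|\sum_{l=m+1}^n\gamma_lH(x_l,u)\Big|\le W\Big(|\gamma_n|+\sum_{l=m+1}^{n-1}|\gamma_{l+1}-\gamma_l|\Big). \tag{2}$$

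For a constant gain, equality holds for some $u,m,n$. Thus $W$ is the peak-to-peak oscillation per unit gain, and $P$ is the largest displacement from the start of a cycle. The maximum over all $u\ne0$ covers every choice of columns. We neither use nor assert convergence of the algorithm.

### B. Two Tools

The Sylvester matrix $H_C$, $C=2^k$, has entries $(-1)^{u\cdot x}$ with $u,x\in\mathbb F_2^k$. The Walsh transform of a vector-valued function $f$ is

$$\hat f(u)=2^{-k/2}\sum_x f(x)(-1)^{u\cdot x}.$$

It is its own inverse. On a field of characteristic two, we take $u\cdot x=\mathrm{Tr}(ux)$. This only relabels the columns linearly.

Let $\rho(n)=\sqrt{n\log(4C/n)}$, which is increasing on $(0,C]$. Spencer's theorem [8, Theorem 7] gives an absolute constant $K_0$ with the following property. *Any $n\le C$ vectors in $[-1,1]^C$ can be given signs so that their signed sum has maximum norm at most $K_0\rho(n)$.*

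## III. The Construction

Both constructions divide the rows into $N=2^r$ blocks, $r\ge1$, which are visited one after another.

### A. Sylvester Matrices

Let $v_i=e_i-\frac1N\mathbf 1\in\mathbb R^N$ for $1\le i\le N$. We encode the blocks by a function $f:\mathbb F_2^k\to\{0,v_1,\dots,v_N\}$. The value $v_i$ puts a row in block $i$, and the value $0$ leaves it unassigned. Let $M\ge\max(N,8)$ be a power of two.

**Definition:** Let $Z$ be an $M\times N$ real matrix with rows $z_1,\dots,z_M$. We say that $f$ *realizes $Z$ with density $\theta$* if:

- each $v_i$ is taken at exactly $\theta2^k/N$ points;
- there are disjoint sets $U_1,\dots,U_M\subset\mathbb F_2^k\setminus\{0\}$, each of size $\theta2^k/M$, such that $\hat f(u)\in\{z_m,-z_m\}$ on $U_m$ and $\hat f=0$ elsewhere.

Permuting the rows of $Z$ or changing their signs does not affect this property. We use three operations.

*1) Initialization:* Let $Z_0$ have each $v_i$ as a row $M/N$ times, and denote its rows by $z_m$. Put $Q=2M$ and fix a two-to-one map $\kappa:\mathbb F_Q\to\{1,\dots,M\}$. On $\mathbb F_Q^2$, set

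$$f(x,y)=z_{\kappa(x/y)}\quad(y\ne0),\qquad f(x,0)=0. \tag{3}$$

This is Dillon's partial spread construction [10].

*2) Mixing:* Suppose $f$ realizes $Z$, and identify its domain with $\mathbb F_q$, $q=2^k$. Let $\sigma$ be an involution of $\mathbb F_q$ that exchanges $U_{2i-1}$ with $U_{2i}$ for every $i$ and fixes all other points. In particular, $\sigma(0)=0$.

Let $\Omega$ be the vector space of pairs $(a,p)$, where $a\in\mathbb F_q$ and $p$ is any function $\mathbb F_q^*\to\mathbb F_q$. Put $\varphi(a,p)=p(a)$ for $a\ne0$, and $\varphi(0,p)=0$. Let

$$J=\Big\{(c,\lambda)\in\Omega:\sum_b\lambda(b)=0\Big\},$$

so that $|\Omega|=q|J|$. Give each of $\Omega$ and $J$ a dot product by choosing a basis over $\mathbb F_2$. For $\tau\in\{\mathrm{id},\sigma\}$ and $j=(c,\lambda)\in J$, define $L_j^\tau:\mathbb F_q\to\Omega$ by

$$L^\tau_j(a)=\big(a,\ b\mapsto\tau(cb)\,a/b+\lambda(b)\,a(a+b)\big). \tag{4}$$

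This map is injective and $\mathbb F_2$-linear in $a$, and $\varphi(L^\tau_j(a))=\tau(ca)$.

Every $\omega=(a,p)$ with $a\ne0$ equals $L_j^\tau(a)$ for exactly one $j$. Indeed, $p(a)$ determines $c$. Then $p(b)$ determines $\lambda(b)$ for $b\ne a$, and the zero-sum condition determines $\lambda(a)$. Call this index $j_\tau(\omega)$, and put $j_\tau(0,p)=0$. On $\Omega\times J$, let

$$h_\tau(\omega,x)=\hat f(\tau(\varphi(\omega)))\,(-1)^{x\cdot j_\tau(\omega)}.$$

The new function, on $\Omega\times J\times\mathbb F_2$, is

$$g(\xi,j,0)=\hat h_{\mathrm{id}}(\xi,j),\qquad g(\xi,j,1)=\hat h_\sigma(\xi,j). \tag{5}$$

The sign in $h_\tau$ is the Maiorana–McFarland device [11], and (5) is a concatenation of Rudin–Shapiro type. The subspaces (4) allow the pairing $\sigma$ to be nonlinear.

*3) Padding:* For $m\ge k$, choose a linear surjection $\Pi:\mathbb F_{2^m}\to\mathbb F_2^k$. On $\mathbb F_2^k\times\mathbb F_{2^m}^2$, set

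$$g(x,y,y')=f(x+\Pi(yy')). \tag{6}$$

Here $\Pi(yy')$ is a vectorial bent function as in Nyberg [12].

### B. A Direct Construction

In this subsection, let $Q=4^r$. Let $H'$ be a normalized Hadamard matrix of order $3Q$, for instance the Kronecker product of one of order 12 with $H_{Q/4}$. Take $H=H'\otimes H_{Q^2}$, of order $C=3Q^3$. Its entry in row $(y,x)$ and column $(w,u)$ is $H'(y,w)(-1)^{u\cdot x}$, where $u,x\in\mathbb F_2^{4r}$.

Write $\mathbb F_4=\{0,1,\beta,\beta^2\}$, and let $\mathcal P$ be the set of polynomials in $\mathbb F_4[z]$ of degree less than $r$. View $\mathbb F_2^{4r}$ as $\mathbb F_Q^2$ and choose $Q$ of its lines through the origin. Fix an $\mathbb F_2$-linear bijection from $\mathcal P$ onto each, and precompose it with multiplication by $1$, $\beta$ and $\beta^2$. This gives $3Q$ injective linear maps $\iota_y$, which we index by the rows of $H'$. A nonzero $u$ equals $\iota_y(t)$, with $t$ monic, for at most one pair $(y,t)$.

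For the row $(y,x)$, compute bits $s_1,\dots,s_r$ successively by

$$s_{\ell+1}=x\cdot\iota_y\big(z^\ell+\beta(s_1z^{\ell-1}+\dots+s_\ell)\big),\qquad 0\le\ell<r. \tag{7}$$

Put this row in the block numbered $1+s_1+2s_2+\dots+2^{r-1}s_r$.

## IV. Asymptotic Analysis

We begin with bounds that hold for every normalized Hadamard matrix.

*Lemma 1:* Let $\nu=(C+1)/12$. Every order satisfies

$$\max_{u\ne0}|S_n(u)|\ge\sqrt{\frac{n(C-n)}{C-1}},\qquad W\ge\sqrt{\frac{C+1}3}, \tag{8}$$

$$P\ge W/2+\sqrt\nu-\sqrt{W^2/4-\nu}. \tag{9}$$

*Proof:* A sum of $t$ distinct rows has squared norm $tC$, and its entry in column $0$ is $t$. Hence

$$\sum_{u\ne0}(S_n(u)-S_m(u))^2=t(C-t),\qquad t=|n-m|. \tag{10}$$

This gives the first bound.

Let $\mu_u$ and $V_u$ be the mean and variance of $S_n(u)$ over $0\le n<C$. We have $V_u=\frac1{2C^2}\sum_{m,n}(S_n(u)-S_m(u))^2$ and $\sum_{t=0}^{C-1}t(C-t)=C(C^2-1)/6$. So (10) yields

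$$\sum_{u\ne0}V_u=\frac{C^2-1}{12},\qquad\sum_{u\ne0}(V_u+\mu_u^2)=\frac{C^2-1}6.$$

Thus both $V_u$ and $\mu_u^2$ have average $\nu$ over $u\ne0$.

For each $u\neq0$, the values $S_n(u)$ lie in a subinterval of $[-P,P]$ of length $W$. Its centre $m_u$ satisfies

$$|m_u|\le P-W/2,\qquad V_u+(\mu_u-m_u)^2\le W^2/4.$$

Averaging over $u$ gives $W^2\ge4\nu$. It also bounds the root mean square of $\mu_u-m_u$ by $\sqrt{W^2/4-\nu}$. The triangle inequality now gives (9). ■

The next two lemmas turn blocks into orders. The first is the standard halving argument. Spencer's theorem is also used for leftover rows in [9].

*Lemma 2:* There is an absolute constant $K_1$ such that any set $B$ of $n\ge1$ rows has an enumeration $x_1,\dots,x_n$ with

$$\Big|\sum_{i\le l}H(x_i,u)-\frac lnH(B,u)\Big|\le K_1\rho(n)\quad\text{for all }l,u.$$

*Proof:* For $n\ge2$, sign the rows of $B$ by Spencer's theorem. Column $0$ shows that the number of positive signs is within $K_0\rho(n)/2$ of $n/2$. Changing at most $(K_0\rho(n)+1)/2$ signs gives a set $B_1$ of $\lfloor n/2\rfloor$ positive rows with

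$$\Big|H(B_1,u)-\frac{|B_1|}nH(B,u)\Big|\le(K_0+1)\rho(n).$$

List $B_1$ before its complement and order both recursively. The error for $B$ exceeds the larger of the errors for its two parts by at most $(K_0+1)\rho(n)$. A set at depth $j$ has size at most $(2/3)^jn$, and

$$\rho((2/3)^jn)\le(2/3)^{j/2}\sqrt{1+j}\,\rho(n).$$

Summing over $j$ completes the proof. ■

*Lemma 3:* Suppose $N$ divides $C$. Let $A_1,\dots,A_N$ be disjoint sets of rows, of equal size, that leave out at most $C/N$ rows. Put

$$a_i(u)=H(A_i,u)-\frac1N\sum_jH(A_j,u).$$

Let $F_u$ be the piecewise linear function on $[0,1]$ with $F_u(i/N)=\sum_{j\le i}a_j(u)$. Then some order satisfies

$$|S_n(u)-F_u(n/C)|\le2K_1\rho(C/N)\quad\text{for all }n\text{ and all }u\ne0.$$

*Proof:* The set $B$ of leftover rows has size divisible by $N$. If it is nonempty, enumerate it by Lemma 2, cut it into $N$ equal consecutive pieces, and add the $i$th piece to $A_i$. Visit the enlarged blocks in turn.

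For $u\ne0$, we have $H(B,u)=-\sum_jH(A_j,u)$. So the error at the end of each block is at most $K_1\rho(C/N)$. Ordering each block by Lemma 2 adds at most the same amount. ■

We now analyze Section III-A. Let $G$ be the $M\times M$ block diagonal matrix with diagonal blocks $H_2/\sqrt2$.

*Lemma 4:* The function (3) realizes $Z_0$ with density $1-1/Q$. If $f$ realizes $Z$ with density $\theta$ in dimension $k$, then:

1. the function (5) realizes $GZ$ with density $\theta(1-1/q)$ in dimension $k(2q-1)+1$;
2. the function (6) realizes $Z$ with density $\theta$ in dimension $k+2m$.

*Proof:* The rows of $Z_0$ sum to zero. Substituting $x=cy$ in (3) therefore gives

$$\hat f(s,t)=\frac1Q\sum_cz_{\kappa(c)}\sum_{y\ne0}(-1)^{\mathrm{Tr}(y(sc+t))}=\sum_{c:\,sc=t}z_{\kappa(c)}.$$

This equals $z_{\kappa(t/s)}$ for $s\ne0$ and vanishes for $s=0$. The assertion about (3) follows.

For (5), sum first over $x\in J$. Using $\hat f(0)=0$ and the properties of (4), we obtain, for $j=(c,\lambda)$,

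$$\hat h_\tau(\xi,j)=q^{-1/2}\sum_{a\in\mathbb F_q}\hat f(ca)(-1)^{\xi\cdot L_j^\tau(a)}.$$

This vanishes if $c=0$, which is the case for a fraction $1/q$ of the indices $j$. If $c\ne0$, it equals $f(T\xi)$, where $T$ is the transpose of the injective linear map $u\mapsto L_j^\tau(u/c)$. Since $T$ is onto, $g$ takes each $v_i$ on a fraction $(1-1/q)\theta/N$ of its domain and is zero elsewhere.

Moreover,

$$\hat g(\omega,x,e)=\frac{h_{\mathrm{id}}(\omega,x)+(-1)^eh_\sigma(\omega,x)}{\sqrt2}.$$

The condition $\varphi(\omega)\in U_{2i-1}\cup U_{2i}$ holds for a fraction $2(1-1/q)\theta/M$ of all $\omega$. When it holds, one value of $e$ gives $\pm(z_{2i-1}+z_{2i})/\sqrt2$ and the other gives $\pm(z_{2i-1}-z_{2i})/\sqrt2$. Up to sign, these are rows $2i-1$ and $2i$ of $GZ$. If $\varphi(\omega)$ lies in none of the sets $U_m$, as at the origin, then $\hat g=0$. This proves part 1.

For (6), the distribution of values is unchanged, and

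$$\hat g(u,w,w')=\hat f(u)\,2^{-m}\sum_{y,y'}(-1)^{u\cdot\Pi(yy')+\mathrm{Tr}(wy+w'y')}.$$

For $u\ne0$, we have $u\cdot\Pi(t)=\mathrm{Tr}(bt)$ for some $b\ne0$. Summing over $y'$ leaves the single term $y=w'/b$, so $\hat g=\pm\hat f(u)$. For $u=0$, we have $\hat g=0$. ■

The following is a variant of the universality of Toffoli and Hadamard gates, due to Shi [13].

*Lemma 5:* Consider products of signed permutation matrices and copies of $G$. Those with an even number of factors $G$ are dense in the orthogonal group $O(M)$, and so are those with an odd number.

*Proof:* The even products form a group, whose closure $\mathcal G$ is a compact Lie group. It contains the reflection in $e_2-e_3$, and hence the reflection in

$$G(e_2-e_3)=(1,-1,-1,-1,0,\dots)/\sqrt2.$$

Conjugating by signed permutations gives the reflections in $(1,1,1,1,0,\dots)/2$ and $(0,1,1,1,1,0,\dots)/2$. These unit vectors have inner product $3/4$. The product of the two reflections is therefore a rotation through an angle $\alpha$ with $2\cos\alpha=1/4$. This is not an algebraic integer, so the rotation has infinite order.

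The Lie algebra of $\mathcal G$ thus contains a skew matrix $A$ with some $A_{ij}\ne0$. Averaging $D_{ii}D_{jj}DAD$ over diagonal sign matrices $D$ gives $A_{ij}(e_ie_j^T-e_je_i^T)$. Conjugates of this matrix by permutations span all skew matrices. Hence $\mathcal G$ contains $SO(M)$. As it also contains a reflection, $\mathcal G=O(M)$. Multiplication by $G$ settles the odd case. ■

Call a finitely valued random sequence $X_0,\dots,X_N$ a *bridge* if $X_0=X_N=0$ and

$$E(X_j-X_i)^2=t(1-t),\qquad t=|j-i|/N. \tag{11}$$

Equivalently, $EX_iX_j=\frac iN(1-\frac jN)$ for $i\le j$. A *path* of the bridge is the piecewise linear function on $[0,1]$ that interpolates one of its outcomes at the points $i/N$.

*Lemma 6:* Fix a bridge with $N=2^r$ steps, and put

$$\epsilon_N=1/N+2K_1\sqrt{\log(4N)/N}.$$

For all sufficiently large $k$, the matrix $H_{2^k}$ has an order with the following property. For every $u\ne0$, there is a function $\Phi_u$, equal to zero or to plus or minus a path, such that

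$$|S_n(u)/\sqrt C-\Phi_u(n/C)|\le\epsilon_N\quad\text{for all }n.$$

*Proof:* The increment vector $Y=(X_i-X_{i-1})_{i=1}^N$ lies in $\mathbf 1^\perp$. By (11),

$$EYY^T=\Sigma:=\frac1N\Big(I-\frac1N\mathbf 1\mathbf 1^T\Big).$$

For a large power of two $M$, list $M$ values of $Y$ with frequencies tending to their probabilities. Their second moment matrix $\Sigma'$ tends to $\Sigma$. Apply to them the map $(N\Sigma')^{-1/2}$ on $\mathbf 1^\perp$, which tends to the identity. For large $M$, the resulting vectors are the rows of a matrix $Z_*$ with

$$Z_*^TZ_*=M\Sigma=Z_0^TZ_0,$$

and each row is within $1/(2N)$ of a value of $Y$ in the $\ell_1$ norm.

Equality of these Gram matrices gives $Z_*=OZ_0$ for some $O\in O(M)$. By Lemma 5, we can replace $O$ by a product of either parity, keeping each row within $1/N$ of a value of $Y$.

Lemma 4 realizes both resulting matrices. Each mixing step changes the parity of the dimension, so the two dimensions have opposite parities. Padding then reaches every sufficiently large $k$. The successive values of $q$ start at $Q^2$ and at least double. Hence the unassigned fraction is at most $1/Q+2/Q^2\le1/N$.

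Finally, apply Lemma 3 to $A_i=f^{-1}(v_i)$, noting that $(a_i(u))_{i=1}^N=\sqrt C\,\hat f(u)$. ■

It remains to choose the bridges. The first is a rescaled random telegraph signal. The second rests on the classical expansion of a parabola in triangular waves, which goes back to Archimedes.

*Lemma 7:* For every $N=2^r$, there are:

1. a bridge whose paths satisfy $|\Phi(t)|\le\sqrt{t(1-t)}$ on $[0,1]$;
2. a bridge whose paths satisfy $\max\Phi-\min\Phi\le1/\sqrt3$.

*Proof:* For part 1, let $t_i=i/N$ and $g_i=\sqrt{t_i/(1-t_i)}$ for $0<i<N$. Take independent signs $\zeta_1,\dots,\zeta_{N-2}$ with $E\zeta_i=g_i/g_{i+1}$. Put

$$X_i=\sqrt{t_i(1-t_i)}\;\zeta_1\cdots\zeta_{i-1}\quad(0<i<N),\qquad X_0=X_N=0.$$

For $0<i\le j<N$,

$$EX_iX_j=\sqrt{t_i(1-t_i)t_j(1-t_j)}\;g_i/g_j=t_i(1-t_j).$$

The bound between grid points follows from the concavity of $\sqrt{t(1-t)}$.

For part 2, choose $j\in\{0,\dots,r-1\}$ with probability $\frac344^{-j}$. With the remaining probability $4^{-r}$, let $X=0$. Given $j$, choose $b$ uniformly from $\{0,\dots,N-1\}$, and put

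$$\psi(i)=\big\lfloor(i+b)/2^{r-1-j}\big\rfloor\bmod2,\qquad X_i=\frac{\psi(i)-\psi(0)}{\sqrt3}.$$

Then $X_0=X_N=0$, and every path has range at most $1/\sqrt3$.

Let $\|t\|$ be the distance from $t$ to the nearest integer. Given $j$, two values of $\psi$ at distance $tN$ differ with probability $2\|2^jt\|$. The left side of (11) is therefore

$$\frac12\sum_{j=0}^{r-1}4^{-j}\|2^jt\|.$$

The function $p(t)=\|t\|(1-\|t\|)$ satisfies $p(t)=\frac12\|t\|+\frac14p(2t)$. Iterating this identity and using $p(2^rt)=0$ shows that the sum equals $t(1-t)$. ■

We can now state the main result.

*Theorem 1:* For the Sylvester matrices, as $C=2^k\to\infty$, the following hold.

1. There are orders for which, uniformly in $0\le n\le C$,
$$\max_{u\ne0}|S_n(u)|=\sqrt{n(C-n)/C}+o(\sqrt C).$$
The minimum of $P$ over all orders is $(1/2+o(1))\sqrt C$.
2. The minimum of $W$ over all orders is $(1/\sqrt3+o(1))\sqrt C$.
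3. Any sequence of orders with $W=(1/\sqrt3+o(1))\sqrt C$ has $P=(1/\sqrt3+o(1))\sqrt C$.

*Proof:* The lower bounds in parts 1 and 2 follow from (8). For the upper bounds, apply Lemma 6 to the two bridges of Lemma 7. Let $k\to\infty$ and then $N\to\infty$, so that $\epsilon_N\to0$. Part 3 follows from (9) and $P\le W$. ■

Each mixing step increases the dimension exponentially, so this proof gives extremely slow convergence. The direct construction avoids mixing.

*Theorem 2:* The matrix of Section III-B, of order $C=3\cdot64^r$, has an order with

$$\sqrt{C/3}\le W\le\sqrt{C/3}+O\big(C^{5/12}\sqrt{\log C}\big).$$

*Proof:* For $s\in\mathbb F_2^r$ and $c=\sum_jc_jz^j\in\mathbb F_2[z]$ of degree less than $r$, put

$$\Lambda_s(c)=c+\beta\Big[c(z)\sum_{i=1}^rs_iz^{-i}\Big]_+,$$

where $[\,\cdot\,]_+$ denotes the polynomial part. The map $\Lambda_s$ is $\mathbb F_2$-linear, and it sends each nonzero $c$ to a monic polynomial of the same degree.

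Equations (7) read $x\cdot\iota_y(\Lambda_s(z^\ell))=s_{\ell+1}$. For fixed $y$ and $s$, they are independent and define an affine subspace of size

$$R=2^{3r}=\sqrt{C/3}.$$

In particular, the blocks have equal size. The sum of $(-1)^{u\cdot x}$ over this subspace is $R(-1)^{\sum_jc_js_{j+1}}$ if $u=\iota_y(\Lambda_s(c))$, and is zero if there is no such $c$.

Consider a nonconstant column $(w,u)$. If $u=0$, every block sum is $R\sum_yH'(y,w)=0$. If $u\ne0$ is not of the form $\iota_y(t)$ with $t$ monic, the block sums again vanish.

Otherwise $y$ and $t$ are unique. Let $\ell=\deg t$, and write $t=c+\beta c'$ with $c,c'\in\mathbb F_2[z]$. Then $c_\ell=1$ and $\deg c'<\ell$. For $1\le i\le\ell$, the coefficient of $z^{\ell-i}$ in $[c\sum_js_jz^{-j}]_+$ is $s_i$ plus a combination of $s_1,\dots,s_{i-1}$. Hence $\Lambda_s(c)=t$ holds for exactly one choice of $s_1,\dots,s_\ell$, the other bits being free.

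The blocks with nonzero sum thus form one residue class modulo $2^\ell$. Their sums equal a fixed sign times $R(-1)^{s_{\ell+1}}$, and $s_{\ell+1}$ alternates along this class. So the partial sums at the ends of blocks take two values that differ by $R$.

Lemma 3, with no leftover rows and $N=(C/3)^{1/6}$, gives the upper bound. The lower bound follows from (8). ■

In Theorem 2, it is enough to compute (7) and shuffle each block at random. By Hoeffding's inequality for sampling without replacement [14] and a union bound, all deviations from linear interpolation are then at most $\sqrt{6(C/N)\log C}$ with probability at least $1-2/C$.

## V. Application to Action Sets of a Given Size

An algorithm with $d$ free action probabilities uses only $d$ columns, and we may choose them. For $C=2^k$ and $1\le d<C$, let $W(C,d)$ be the least value of $W$ over all orders and all sets of $d$ nonconstant columns of $H_C$. The maxima in (1) are now restricted to the chosen columns.

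*Proposition 1:* There is an absolute constant $K_2$ such that

$$\frac1\pi\sqrt{\frac C{C-d}}\le W(C,d)\le K_2\sqrt{\frac C{C-d}}.$$

*Proof:* Let $B$ be the least power of two with $C/B\le C-d$, and write $H_C=H_{C/B}\otimes H_B$. At least $d$ columns are nonconstant in the second factor. For each row of the first factor, run through the rows of $H_B$ in an order minimizing $P$. The partial sums of these columns vanish after each run. Hence $W\le2P=O(\sqrt B)$, and $B<2C/(C-d)$.

For the lower bound, let $T$ be the inverse of the cyclic difference operator on $\mathbf 1^\perp\subset\mathbb R^C$. The chosen columns, divided by $\sqrt C$, are orthonormal vectors $\Delta_u$, and $V_u=\|T\Delta_u\|_2^2$. The eigenvalues of $T^TT$ are $1/(4\sin^2(\pi j/C))$ for $1\le j<C$. The $\ell$th largest is at least $C^2/(4\pi^2\ell^2)$. The sum of the $V_u$ is at least the sum of the $d$ smallest eigenvalues, so

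$$\frac{dW^2}4\ge\sum_uV_u\ge\frac{C^2}{4\pi^2}\sum_{\ell=C-d}^{C-1}\frac1{\ell^2}\ge\frac{Cd}{4\pi^2(C-d)}.$$

This is the required bound. ■

The mortgage model of [1] has eleven actions, so $d=10$ and $C=16$. Number the columns from zero and use the natural order. Columns $1,\dots,10$ give $P=8$, whereas any ten columns whose numbers are not multiples of four give $P=2$. The latter is optimal. Indeed, $P=1$ would force consecutive rows to pair off into opposite vectors, and the ten orthogonal columns would then have rank at most eight.

These bounds concern the free probabilities before projection. They do not cover the remaining probability, which is one minus the sum of the others.

## VI. Conclusions

We found the smallest oscillation that an ordering of the Sylvester perturbations can achieve. In units of $\sqrt C$, it tends to $1/2$ when measured from the start of the cycle and to $1/\sqrt3$ when measured from peak to peak. The two optima require different orders.

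The orders of Theorem 1 appear only in very large dimensions, while those of Theorem 2 are easy to generate. It remains open whether a power-saving error is possible for the Sylvester matrices themselves. We also do not know whether the lower bounds of Lemma 1 are asymptotically attained by every sequence of Hadamard matrices.
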